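\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\one}{\mathbf 1}

\title{\bf Kronecker Product Matrix Completion with Unknown Row and Column Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kronecker product can be completed from few of its entries even when it has full rank. The existing method locates the blocks of the product from the order in which the rows and columns are listed, but in many completion problems this order is arbitrary. In this paper, we ask how many entries are needed when the order is unknown. We find that losing the order costs almost nothing statistically, and a power of the dimension computationally. For an $n\times n$ product of two $\sqrt n\times\sqrt n$ random sign matrices observed with noise, least squares needs $n^{1+o(1)}$ entries, while low-degree estimators need $n^{7/4+o(1)}$. We determine the low-degree exponent for all configurations in which the dimensions of the factors are positive powers of $n$. Above it, a polynomial-time algorithm recovers the matrix exactly. A second polynomial-time procedure completes every shuffled product of bounded factors from $n^{7/4+\epsilon}$ entries without knowing the configuration, provided each factor has at least $\sqrt n$ entries.
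\end{abstract}

\section{Introduction}

Large data matrices are often recorded with noise and with most of their entries missing. The missing entries can be predicted only if the underlying signal has few degrees of freedom, and the usual assumption is that it has low rank. Under this assumption, convex and spectral methods succeed with nearly as few observations as there are parameters \citep{cr09,kmo10}.

\citet{ccx19} proposed to model the signal by a Kronecker product $\bm A\otimes\bm B$, or a short sum of such products. The dimensions of the factors are called the \emph{configuration}. The rearrangement of \citet{vlp93} turns a Kronecker product into a rank one matrix, so one can select a configuration, rearrange, and apply a low rank method. The model is much richer than the rank one model. An $n\times n$ product of two $\sqrt n\times\sqrt n$ matrices has only $2n$ parameters, and typically has full rank.

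This gain rests on information that low rank completion never uses. Rank does not change when rows and columns are permuted, whereas the rearrangement requires the rows and columns of each block to be adjacent. The pixels of an image come in a meaningful order. The users and items of a recommendation system do not. It is therefore natural to ask how much of the gain survives when the signal is a Kronecker product only after an unknown reordering.

Unknown orders have been considered for Kronecker structures in networks. \citet{imrich98} factors an exactly observed, connected, non-bipartite graph in polynomial time. \citet{leskovec10} and \citet{liao23} fit a high Kronecker power of a small matrix to a graph whose vertex correspondence is unknown. \citet{voet25} find all Kronecker factorizations of a binary matrix, taking the order as given. In the completion literature, \citet{ongie17} treat high rank matrices whose columns satisfy polynomial equations, and \citet{lee16} predict entries by comparing similar rows. To our knowledge, the number of entries needed to complete a reordered Kronecker product has not been studied.

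In this article, we determine this number for square matrices, up to factors $n^{o(1)}$. Let $\bm A$ be $n^a\times n^b$, let both factors have random sign entries, and let each entry be observed with probability $\tau$. Without computational constraints the threshold is $\tau=n^{-\gamma_0}$ whether or not the order is known, and for low-degree estimators with unknown order it is $\tau=n^{-(\gamma\wedge\gamma_0)}$, where
\begin{equation}\label{eq:gamma}
\begin{split}
\gamma_0&=\min\{a+b,\ 2-a-b\},\\
\gamma&=\max\Big\{|a-b|,\ \ \frac14+\frac{|a-b|}2,\ \ \frac{\max\{a,\,1-a,\,b,\,1-b\}}2\Big\}.
\end{split}
\end{equation}
Below the second threshold, estimators whose degree is a small power of $n$ do asymptotically no better than predicting zero. Above it, bounded degree and polynomial time suffice for exact recovery. We also show that $\tau=n^{-1/4+\epsilon}$ suffices in polynomial time for arbitrary bounded factors, over the whole range of configurations considered by \citet{ccx19}.

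Low-degree estimators are a standard proxy for efficient algorithms \citep{hopkins18}. Our lower bound starts from the reduction to cumulants of \citet{sw22}, and conditions on latent labels as in \citet{egv25a}. \citet{egv25b}, building on \citet{feray18}, bound cumulants under random permutations for feature matching, seriation and balanced clustering. \citet{even26} studies clustering with missing data. What is new here is that every row and every column carries two interacting labels. We control them by an inequality for closed walks in the rearranged matrix, which produces all three terms of $\gamma$. The upper bound uses sums over walks, in the spirit of \citet{hs17}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:method} describes the procedure for bounded factors. Section~\ref{sec:theory} gives its guarantee together with the statistical and computational limits. Section~\ref{sec:attain} shows that the computational limit is attained, and Section~\ref{sec:conclusion} lists some open problems. The proofs are in the Appendix.

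\textbf{Notation:} We write $[m]=\{1,\dots,m\}$, and $\wedge,\vee$ for minimum and maximum. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_S$, the trace inner product is $\langle\cdot,\cdot\rangle$, and $\circ$ is the entrywise product. $\bm I$ is an identity matrix and $\bm J$ is a matrix of ones.

\section{Shuffled Kronecker Matrix Completion}\label{sec:model}

\subsection{The model}

Let $n=pp^*=qq^*$, $\bm A\in\mathbb R^{p\times q}$ and $\bm B\in\mathbb R^{p^*\times q^*}$. Each row $u\in[n]$ has a \emph{label} $(i_u,k_u)\in[p]\times[p^*]$, each column $v\in[n]$ has a label $(j_v,l_v)\in[q]\times[q^*]$, and both labelings are bijections. The signal is
\begin{equation}\label{eq:model}
X_{uv}=A_{i_uj_v}B_{k_ul_v}.
\end{equation}
We call $\bm X$ a \emph{shuffled Kronecker product} of configuration $(p,q)$. Lexicographic labels give $\bm X=\bm A\otimes\bm B$. We observe
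\[
Y^*_{uv}=\delta_{uv}(X_{uv}+\sigma E_{uv}),
\]
where the $\delta_{uv}$ are Bernoulli$(\tau)$, the $E_{uv}$ are standard normal, and all are independent of each other and of $\bm X$. The labels and the factors are unknown. The observing rate $\tau$ and the noise level $\sigma>0$ are known, and $\sigma$ is fixed. The expected number of observed entries is $\tau n^2$. An estimator is judged by
\[
\MSE(\hat{\bm X})=n^{-2}\,\E\|\hat{\bm X}-\bm X\|_F^2 .
\]

\subsection{Connection to the ordered problem}

If the labels were known, we could move the entry $(u,v)$ to row $(i_u,j_v)$ and column $(k_u,l_v)$ of a $pq\times p^*q^*$ matrix of rank one. \citet{ccx19} use this rearrangement for candidate sets of configurations, all of which are contained in
\[
\mathcal C=\{(p,q):\ p\mid n,\ q\mid n,\ pq\wedge p^*q^*\geqslant\sqrt n\}.
\]
Without the labels the rearranged matrix cannot be formed. One can still use $\mathrm{rank}(\bm X)\leqslant(p\wedge q)(p^*\wedge q^*)$, but for square factors this says nothing.

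\section{Methodology}\label{sec:method}

\subsection{Independent copies}\label{sec:copies}

Our procedures first split the data into a fixed number $K$ of independent samples. Let $\tau'=1-(1-\tau)^{1/K}$. For an observed entry $y$, draw standard normals $g_1,\dots,g_K$ with average $\bar g$. The variables $y_r=y+\sigma\sqrt K(g_r-\bar g)$ are IID $N(X_{uv},K\sigma^2)$. Draw IID Bernoulli$(\tau')$ variables $\delta_1,\dots,\delta_K$ conditioned not to be all zero, and put $Y^r_{uv}=\delta_ry_r/\tau'$. For an unobserved entry put $Y^r_{uv}=0$.

Given $\bm X$, all entries of $\bm Y^1,\dots,\bm Y^K$ are independent. If $|X_{uv}|\leqslant1$, then
\begin{equation}\label{eq:copy}
\E Y^r_{uv}=X_{uv},\qquad \E(Y^r_{uv})^2\leqslant\nu,\qquad\text{for some } 1\leqslant\nu=O(1/\tau).
\end{equation}
We call these matrices \emph{copies}. Each step of a procedure uses fresh copies, numbered from one.

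\subsection{Estimation by rectangles}

Say that rows $u,x,y,z$ form a \emph{rectangle} if $x$ has label $(i_u,k_z)$ and $y$ has label $(i_z,k_u)$. By \eqref{eq:model}, the discrepancy
\[
d(u,x,y,z)=\frac1n\sum_v(X_{uv}X_{zv}-X_{xv}X_{yv})^2
\]
then vanishes. This is a quadratic relation of the kind used by \citet{ongie17}. It involves only four rows, so it can be tested once $n\tau^4$ is large. An unbiased estimate of $d$ is
\begin{equation}\label{eq:dhat}
\frac1n\sum_v(Y^1_{uv}Y^2_{zv}-Y^1_{xv}Y^2_{yv})(Y^3_{uv}Y^4_{zv}-Y^3_{xv}Y^4_{yv}).
\end{equation}

For general factors, many other quadruples may have small discrepancy, and the labels need not be identifiable. However, any quadruple with small discrepancy is useful for prediction. It is enough to average over a collection of them that is well spread. For each row $u$ we look for a probability distribution $w_u$ on triples $(x,y,z)\in[n]^3$ whose marginals satisfy
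\begin{equation}\label{eq:lp}
w_u(z)=1/n,\qquad w_u(x,y)\leqslant1/n,\qquad w_u(x)\vee w_u(y)\leqslant n^{-1/4}.
\end{equation}
With the support restricted to a given set, this is a linear feasibility problem. The procedure is listed in Algorithm~\ref{alg:rect}. It does not use the configuration.

\begin{algorithm}[htb]
\caption{Completion by Rectangles}\label{alg:rect}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\bm Y^*$, $\tau$, $\sigma$, and $0<\epsilon\leqslant1/4$.
\STATE For every quadruple, let $\hat d$ be the median of $2\lceil3/\epsilon\rceil+1$ independent versions of \eqref{eq:dhat}.
\STATE For every $u$, seek $w_u$ satisfying \eqref{eq:lp} and supported on $\{\hat d(u,x,y,z)\leqslant n^{-\epsilon}\}$.
\STATE If all $w_u$ exist, set $\hat X_{uv}=\hat N_{uv}/(\hat s_v\vee n^{-\epsilon/3})$, where
\[
\hat N_{uv}=\sum_{x,y,z}w_u(x,y,z)Y^1_{xv}Y^2_{yv}Y^3_{zv},\qquad \hat s_v=\frac1n\sum_zY^1_{zv}Y^2_{zv}.
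\]
\STATE Otherwise, try lines 2--4 with the roles of rows and columns exchanged.
\STATE If both attempts fail, let $\hat{\bm X}$ be the best rank $\lfloor\sqrt n\rfloor$ approximation of $\bm Y^*/\tau$.
\STATE Return $\hat{\bm X}$ with its entries truncated to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

We consider a deterministic and a random scheme.

\begin{assump}[{\bf Bounded factors}]\label{as:bounded}
The entries of $\bm A$ and $\bm B$ lie in $[-1,1]$. The factors and the labels are otherwise arbitrary.
\end{assump}

\begin{assump}[{\bf Random factors}]\label{as:random}
For fixed $a,b\in(0,1)$, we have $p=n^a$ and $q=n^b$, and $n\to\infty$ through values for which these are integers dividing $n$. The entries of $\bm A$ and $\bm B$ are independent uniform signs. The two labelings are uniform, and independent of each other and of the factors.
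\end{assump}

Sign matrices have incoherence parameter one, the most favorable value for completion. Under Assumption~\ref{as:random}, the estimator $\hat{\bm X}=\bm0$ has MSE one.

\begin{defi}[{\bf Degree}]
An estimator has degree at most $D$ if each of its entries is a sum of functions, each depending on at most $D$ entries of $\bm Y^*$.
\end{defi}

This class contains all polynomials of degree $D$ in the observed values and the indicators $\delta_{uv}$.

\subsection{Properties of the recovered matrix}

We first allow unlimited computation.

\begin{thm}[{\bf Statistical threshold}]\label{thm:stat}
(i) Under Assumption~\ref{as:bounded}, a least squares estimator that is given $(p,q)$ but not the labels satisfies
\[
\MSE\leqslant C\sqrt{(pq+p^*q^*)\log n/(\tau n^2)},
\]
where $C$ depends only on $\sigma$.

(ii) Under Assumption~\ref{as:random}, every estimator has $\MSE\geqslant1-\tau n^{\gamma_0}$, even if it is given the labels.
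\end{thm}

Since $pq\wedge p^*q^*=n^{\gamma_0}$, the two parts agree up to a logarithmic factor in $\tau$. The estimator in (i) searches over all labelings. The next result avoids this search.

\begin{thm}[{\bf Recovery in polynomial time}]\label{thm:rect}
Suppose Assumption~\ref{as:bounded} holds, $(p,q)\in\mathcal C$, and $\tau\geqslant n^{-1/4+\epsilon}$. Algorithm~\ref{alg:rect} runs in polynomial time and has $\MSE\leqslant Cn^{-\epsilon/3}$, where $C$ depends only on $\epsilon$ and $\sigma$.
\end{thm}

\subsection{The computational threshold}

Recall $\gamma$ from \eqref{eq:gamma}.

\begin{thm}[{\bf Low-degree lower bound}]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Under Assumption~\ref{as:random}, if $\tau\leqslant n^{-\gamma-\epsilon}$ for a fixed $0<\epsilon\leqslant1$, then every estimator of degree at most $n^{c_0\epsilon}$ has
\[
\MSE\geqslant1-O(n^{-\epsilon/2}).
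\]
\end{thm}

\textbf{Remark:} The smallest value of $\gamma$ is $1/4$, at $a=b=1/2$. Hence no low-degree estimator can provide the guarantee of Theorem~\ref{thm:rect} with $1/4$ replaced by a larger number.

\textbf{Remark:} The proof allows the estimator to depend arbitrarily on the set of observed positions and on the magnitudes $|Y^*_{uv}|$. Only its degree in the observed signs is restricted. The theorem is unconditional for this class. For general polynomial-time algorithms it is evidence of hardness, not a proof.

\section{Recovery at the Threshold}\label{sec:attain}

The lower bounds of Theorems~\ref{thm:stat} and~\ref{thm:lower} together are sharp for every $(a,b)$.

\begin{thm}[{\bf Exact recovery}]\label{thm:upper}
Suppose Assumption~\ref{as:random} holds, $(p,q)$ is known, and $\tau\geqslant n^{-(\gamma\wedge\gamma_0)+\epsilon}$ for a fixed $\epsilon>0$. For every fixed $C$ and all large $n$, there is an estimator of bounded degree with $\MSE\leqslant n^{-C}$. There is also a randomized polynomial-time algorithm that outputs $\bm X$ with probability at least $1-n^{-C}$.
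\end{thm}

Transposing $\bm X$ exchanges $a$ and $b$, and exchanging the factors replaces $(a,b)$ by $(1-a,1-b)$. We may therefore suppose that
\begin{equation}\label{eq:normal}
1-a\leqslant b\leqslant a .
\end{equation}
Then $p$ is the largest of the four dimensions and $p^*$ is the smallest. Call a set of $q^*$ columns with a common $j_v$ a \emph{group}. The three terms of $\gamma$ correspond to three ways of getting started.
\begin{itemize}
\item If $a-b\geqslant1/2$, then $\gamma=a-b$. The matrix has small rank, and power iteration on the data reaches the threshold.
\item If $b\geqslant1/2$, then $\gamma=a/2$. At this rate the correlation between two columns of a group first rises above the noise.
\item Otherwise $\gamma=1/4+(a-b)/2$. Near this rate neither of the preceding signals is visible. The groups are found by power iteration on the matrix of \emph{squared} correlations.
\end{itemize}
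In the last two cases, we use the groups to recover the remaining structure one relation at a time. The symmetric point $a=b=1/2$ is handled by rectangles. Table~\ref{tab:exp} gives some examples.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
$(a,b)$ & Unlimited computation & Low degree & $n\times$ maximal rank\\
\hline
$(1/2,1/2)$ & $n$ & $n^{7/4}$ & $n^2$\\
$(5/8,3/8)$ & $n$ & $n^{13/8}$ & $n^{7/4}$\\
$(7/8,1/8)$ & $n$ & $n^{5/4}$ & $n^{5/4}$\\
$(2/3,2/3)$ & $n^{4/3}$ & $n^{5/3}$ & $n^2$\\
$(7/8,7/8)$ & $n^{7/4}$ & $n^{7/4}$ & $n^2$\\
\hline
\end{tabular}
\caption{Number of entries needed with unknown order, up to factors $n^{o(1)}$. The last column is the order of the number of parameters if only the rank of $\bm X$ is used.}\label{tab:exp}
\end{table}

\textbf{Remark:} Under \eqref{eq:normal}, $\gamma<\gamma_0$ if and only if $3a+2b<4$. Configurations in $\mathcal C$ have $a+b\leqslant3/2$. So under Assumption~\ref{as:random}, there is a polynomial gap at every configuration in the candidate sets of \citet{ccx19}.

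\section{Conclusion}\label{sec:conclusion}

We have studied Kronecker product completion when the rows and columns are listed in an unknown order. Statistically, the model remains as economical as in the ordered case. For low-degree estimators the required sample size can increase by a power of $n$, and we have found this power as a function of the configuration. In the balanced case it rises from $n$ to $n^{7/4}$ entries, which is still a vanishing fraction of the matrix.

Several questions remain. First, our results concern square matrices and a single product. Rectangular matrices and sums of products are left open. Second, the exponent $\gamma$ is for sign factors. With other distributions the magnitudes of the entries carry information about the labels, and the exponent may differ. Finally, the algorithms are designed to establish the thresholds and have not been tested numerically. Faster versions would be needed in applications.

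\begin{thebibliography}{99}\small
\bibitem[Brillinger(1969)]{brillinger69} Brillinger, D. R. (1969). The calculation of cumulants via conditioning. \emph{Ann. Inst. Statist. Math.}, 21:215--218.
\bibitem[Cai et al.(2019)]{ccx19} Cai, C., Chen, R., and Xiao, H. (2019). Matrix completion using Kronecker product approximation. arXiv:1911.11774.
\bibitem[Cand\`es and Recht(2009)]{cr09} Cand\`es, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9:717--772.
\bibitem[Even(2026)]{even26} Even, B. (2026). Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.
\bibitem[Even et al.(2025a)]{egv25a} Even, B., Giraud, C., and Verzelen, N. (2025a). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint.
\bibitem[Even et al.(2025b)]{egv25b} Even, B., Giraud, C., and Verzelen, N. (2025b). Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946.
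\bibitem[F\'eray(2018)]{feray18} F\'eray, V. (2018). Weighted dependency graphs. \emph{Electron. J. Probab.}, 23.
\bibitem[Good(1975)]{good75} Good, I. J. (1975). A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.}, 78:333--337.
\bibitem[Hopkins(2018)]{hopkins18} Hopkins, S. B. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.
\bibitem[Hopkins and Steurer(2017)]{hs17} Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. In \emph{FOCS}.
\bibitem[Imrich(1998)]{imrich98} Imrich, W. (1998). Factoring cardinal product graphs in polynomial time. \emph{Discrete Math.}, 192:119--144.
\bibitem[Keshavan et al.(2010)]{kmo10} Keshavan, R. H., Montanari, A., and Oh, S. (2010). Matrix completion from noisy entries. \emph{J. Mach. Learn. Res.}, 11:2057--2078.
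\bibitem[Lata{\l}a(2005)]{latala05} Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.}, 133:1273--1282.
\bibitem[Lee et al.(2016)]{lee16} Lee, C. E., Li, Y., Shah, D., and Song, D. (2016). Blind regression: nonparametric regression for latent variable models via collaborative filtering. In \emph{NIPS}.
\bibitem[Leskovec et al.(2010)]{leskovec10} Leskovec, J., Chakrabarti, D., Kleinberg, J., Faloutsos, C., and Ghahramani, Z. (2010). Kronecker graphs: an approach to modeling networks. \emph{J. Mach. Learn. Res.}, 11:985--1042.
\bibitem[Liao et al.(2023)]{liao23} Liao, Z., Xia, Y., Niu, C., and Xiao, Y. (2023). Analysis and approximate inference of large random Kronecker graphs. arXiv:2306.08489.
\bibitem[Ongie et al.(2017)]{ongie17} Ongie, G., Willett, R., Nowak, R. D., and Balzano, L. (2017). Algebraic variety models for high-rank matrix completion. In \emph{ICML}.
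\bibitem[Schramm and Wein(2022)]{sw22} Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50:1833--1858.
\bibitem[Van Loan and Pitsianis(1993)]{vlp93} Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}, 293--314.
\bibitem[Vershynin(2018)]{vershynin18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Voet and De Novellis(2025)]{voet25} Voet, Y. and De Novellis, L. (2025). Identifying Kronecker product factorizations. arXiv:2510.25292.
\end{thebibliography}

\newpage
\appendix
\centerline{\bf\Large Appendix}
\bigskip

The letters $C$ and $c$ stand for positive constants that do not depend on $n$ and may differ between occurrences.

\section{Proof of Theorem~\ref{thm:stat}}

(i) Let $\mathcal N$ consist of the shuffled products whose factors have entries in $n^{-1}\mathbb Z\cap[-1,1]$. There are $(n!)^2$ labelings and $pq+p^*q^*\geqslant2n$, so $\log|\mathcal N|\leqslant C(pq+p^*q^*)\log n$. Some $\bm X_0\in\mathcal N$ has $\|\bm X_0-\bm X\|_F\leqslant2$. Let $\hat{\bm X}$ be a point of $\mathcal N$ nearest to $\bm Y^*/\tau$, and put $\bm Z=\bm Y^*/\tau-\bm X$. Then
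\[
\|\hat{\bm X}-\bm X\|_F^2\leqslant4+2\max_{\bm M\in\mathcal N}\langle\bm Z,\bm M-\bm X_0\rangle .
\]
For $|t|\leqslant2$ we have $\E e^{tY^*_{uv}}=1+\tau(e^{tX_{uv}+t^2\sigma^2/2}-1)$, and hence $\E e^{t\tau Z_{uv}}\leqslant e^{C\tau t^2}$. The expected maximum is therefore at most $\log|\mathcal N|/(t\tau)+Cn^2t$ for $0<t\leqslant1$. Take $t^2=\log|\mathcal N|/(\tau n^2)$. If this exceeds one, the claim follows from $\MSE\leqslant4$.

(ii) With probability at least $1-\tau p^*q^*$, no observed entry involves $A_{i_uj_v}$. On this event $X_{uv}$ is a uniform sign given the data and the labels. The same holds for $B_{k_ul_v}$ with $pq$ in place of $p^*q^*$. \qed

\section{Proof of Theorem~\ref{thm:rect}}

The algorithm solves at most $2n$ linear programs of polynomial size and one singular value problem. By \eqref{eq:copy}, $\nu=O(n^{1/4-\epsilon})$.

The statistic \eqref{eq:dhat} has variance at most $16\nu^4/n$, so it misses $d$ by more than $n^{-\epsilon}$ with probability $O(n^{-2\epsilon})$. For the median this probability is $O(n^{-6})$. Hence, with probability $1-O(n^{-2})$, all estimated discrepancies of rows and of columns are accurate to $n^{-\epsilon}$. Since the output is truncated, it suffices to bound the error on this event.

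Suppose line 4 is used, say for rows, and condition on the weights. Expand $\hat N_{uv}$ in the centered entries of the three copies. The terms indexed by different subsets $S$ of the three factors are orthogonal. Writing $w_S$ for the corresponding marginal of $w_u$, we get
\begin{equation}\label{eq:var}
\mathrm{Var}(\hat N_{uv})\leqslant\sum_{S\neq\emptyset}\nu^{|S|}\sum w_S^2\leqslant\sum_{S\neq\emptyset}\nu^{|S|}\max w_S .
\end{equation}
By \eqref{eq:lp}, this is at most $2\nu n^{-1/4}+5\nu^3/n=O(n^{-\epsilon})$. The statistic $\hat s_v$ has mean $s_v=n^{-1}\sum_zX_{zv}^2$ and variance at most $\nu^2/n$. Since $z$ is uniform under $w_u$,
\[
\E\hat N_{uv}-X_{uv}s_v=\sum_{x,y,z}w_u(x,y,z)X_{zv}(X_{xv}X_{yv}-X_{uv}X_{zv}).
\]
By Jensen's inequality, the square of this bias, averaged over $v$, is at most $\sum w_ud\leqslant2n^{-\epsilon}$.

Put $\zeta=n^{-\epsilon/3}$ and $\bar X_{uv}=X_{uv}s_v/(s_v\vee\zeta)$. Then
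\[
|\hat X_{uv}-\bar X_{uv}|\leqslant\frac{|\hat N_{uv}-X_{uv}s_v|+|\hat s_v-s_v|}{\zeta},\qquad
\frac1n\sum_u(\bar X_{uv}-X_{uv})^2\leqslant s_v\one\{s_v<\zeta\}\leqslant\zeta .
\]
The contribution to the MSE is $O(n^{-\epsilon}\zeta^{-2}+\zeta)=O(n^{-\epsilon/3})$.

It remains to treat line 6. Choose $z$ uniformly and let $x,y$ complete the rectangle. This distribution has $d=0$, $w_u(x,y)\leqslant1/n$, $w_u(x)\leqslant1/p^*$ and $w_u(y)\leqslant1/p$. Thus line 6 is reached only if both $p\wedge p^*$ and $q\wedge q^*$ are less than $n^{1/4}$. Because $(p,q)\in\mathcal C$, these two small dimensions belong to different factors, so $\mathrm{rank}(\bm X)<\sqrt n$. With $\bm Z=\bm Y^*/\tau-\bm X$, the error before truncation has rank at most $2\sqrt n$ and spectral norm at most $2\|\bm Z\|_S$.

For an $n\times n$ matrix with independent centered entries, the inequality of \citet{latala05} gives $\E\|\bm Z\|_S\leqslant C\sqrt n\max_{u,v}(\E Z_{uv}^4)^{1/4}$. Here $\E Z_{uv}^4=O(\tau^{-3})$. The estimator of line 6 therefore satisfies
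\[
n^{-1}\E\|\hat{\bm X}-\bm X\|_F\leqslant Cn^{-1/4}\tau^{-3/4}\leqslant Cn^{-3\epsilon/4}.
\]
After truncation $n^{-1}\|\hat{\bm X}-\bm X\|_F\leqslant2$, so its MSE is at most twice this bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Assume \eqref{eq:normal}. Put $\alpha=2a-1$ and $\beta=|2b-1|$, so that $0\leqslant\beta\leqslant\alpha<1$. Let $\Delta=\alpha+\beta$ if $b\leqslant1/2$, and $\Delta=\alpha$ otherwise. Then $\gamma=\max\{(1+\Delta)/4,\Delta/2\}$, which implies
\begin{equation}\label{eq:ell}
1+\Delta(\ell-1)\leqslant2\gamma\ell\qquad\text{for all }\ell\geqslant2 .
\end{equation}

A \emph{line} is a row or a column, and an entry is a pair consisting of a row and a column. The \emph{$A$-position} of the entry $(u,v)$ is $(i_u,j_v)$, and its \emph{$B$-position} is $(k_u,l_v)$. A \emph{tour} is a cyclic sequence $e_1,\dots,e_{2\ell}$ of distinct entries with $\ell\geqslant2$. It is \emph{closed} if, for every $r$, the entries $e_{2r-1},e_{2r}$ have the same $A$-position and $e_{2r},e_{2r+1}$ have the same $B$-position.

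Let $P_0$ be the law under which lines receive independent uniform labels, with repetitions allowed. The first two lemmas hold for any finite set of lines.

\begin{lem}[One tour]\label{lem:tour}
Fix the labels of at least one line of a tour of length $2\ell$, and let $w$ of its lines remain unfixed. The conditional $P_0$-probability that the tour is closed is at most $n^{(2\gamma\ell-w)/2}$.
\end{lem}

\begin{proof}
Consider the rows of the tour, of which $w_R$ are unfixed. The pairs $e_{2r-1},e_{2r}$ generate an equivalence relation on these rows, and $i_u$ must be constant on its classes. Likewise, the pairs $e_{2r},e_{2r+1}$ generate classes on which $k_u$ must be constant. Call a class \emph{free} if it contains no fixed row. Let $x$ and $y$ be the numbers of free $i$-classes and free $k$-classes. The row constraints hold with probability $\pi_R\leqslant p^x(p^*)^yn^{-w_R}$. Thus $n^{w_R}\pi_R^2\leqslant n^{f_R}$, where
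\[
f_R=(1-\alpha)(x+y-w_R)+\alpha(2x-w_R).
\]

Let $\iota_R=1$ if no row is fixed, and $\iota_R=0$ otherwise. Form the graph whose vertices are the classes, with each row as an edge joining its two classes. It is connected, since consecutive entries have rows in a common class. Merging the classes that are not free into one vertex turns the fixed rows into loops. Hence $x+y\leqslant w_R+\iota_R$.

Let $L_R$ count the free $i$-classes consisting of a single row. Free $i$-classes are disjoint sets of unfixed rows, so $2x-w_R\leqslant L_R$. Therefore
\[
f_R\leqslant\iota_R+\alpha(L_R-\iota_R).
\]
Each class counted by $L_R$ gives an index $r$ for which $e_{2r-1}$ and $e_{2r}$ both lie in that row. A pair meeting a fixed row cannot serve, so $L_R-\iota_R\leqslant\ell-1$.

The same argument for columns gives $f_C\leqslant\iota_C+\beta(L_C-\iota_C)$ and $L_C-\iota_C\leqslant\ell-1$. Here $L_C$ counts the free singleton $l$-classes if $b\leqslant1/2$, and the free singleton $j$-classes if $b>1/2$. Since some line is fixed, $\iota:=\iota_R+\iota_C\leqslant1$.

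If $b\leqslant1/2$, adding the bounds gives $f_R+f_C\leqslant1+\Delta(\ell-1)$. If $b>1/2$, both $L_R$ and $L_C$ refer to the pairs $e_{2r-1},e_{2r}$. Distinct entries cannot share both their row and their column, so $L_R+L_C\leqslant\ell$. Together with the individual bounds, this gives
\[
(L_R-\iota_R)_++(L_C-\iota_C)_+\leqslant\ell-\iota .
\]
Since now $\beta\leqslant\alpha=\Delta<1$, we again get $f_R+f_C\leqslant\iota+\Delta(\ell-\iota)\leqslant1+\Delta(\ell-1)$. Row and column labels are independent, so \eqref{eq:ell} completes the proof.
\end{proof}

For a family of tours on a set $W$ of lines, join two lines if they belong to a common tour. The \emph{components} of the family are those of this graph, including isolated lines.

\begin{lem}[Several tours]\label{lem:tours}
If a family of tours on $W$ has total length $s$ and $t$ components, then all its tours are closed with $P_0$-probability at most $n^{(\gamma s-|W|+t)/2}$.
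\end{lem}

\begin{proof}
Reveal the label of one line in each component. Then reveal the labels tour by tour, in an order in which each tour meets a line already revealed. Multiply the bounds of Lemma~\ref{lem:tour}. The numbers $w$ add up to $|W|-t$.
\end{proof}

For a set $G$ of entries, let $\kappa_G$ be the joint cumulant of $(X_e)_{e\in G}$ under Assumption~\ref{as:random}.

\begin{lem}[Cumulant bound]\label{lem:cumulant}
Let $G$ have $s\leqslant n^{1/9}$ entries, and let $V$ be the set of their lines. For large $n$ and an absolute constant $C$,
\[
|\kappa_G|\leqslant(2s)^{Cs}\,n^{(1+\gamma s-|V|)/2}.
\]
\end{lem}

\begin{proof}
\emph{Conditioning on the labels.} For $S\subseteq G$, let $g_S$ be the joint cumulant of $(X_e)_{e\in S}$ given the labels. The law of total cumulance \citep{brillinger69} states that
\[
\kappa_G=\sum_{\mathcal P}\kappa(g_S:S\in\mathcal P),
\]
where $\mathcal P$ runs over the at most $s^s$ partitions of $G$. It suffices to bound the term of one partition, with $m$ blocks.

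View each entry of $S$ as an edge joining its $A$-position to its $B$-position. This bipartite graph is simple because the labelings are bijections. If it is disconnected, then $g_S=0$ by independence. If some vertex has odd degree, then $g_S=0$, as we see by changing the sign of that entry of $\bm A$ or $\bm B$. Otherwise it has an Euler circuit, which orders $S$ into a closed tour. The formula for cumulants in terms of moments gives $|g_S|\leqslant s^{2|S|}$.

\emph{Replication.} We use the identity of \citet{good75}. Take $m$ independent replicas of the labels, let $\omega$ be a primitive $m$-th root of unity, and put $\tilde g_S=\sum_{h=1}^m\omega^hg_S^{(h)}$. The joint cumulant of $r$ of the $\tilde g_S$ is $\sum_h\omega^{hr}$ times that of the corresponding $g_S$, and so vanishes for $0<r<m$. Consequently, the product of the $\tilde g_S$ over a nonempty proper subfamily of $\mathcal P$ has mean zero, and the full product has mean $m\,\kappa(g_S:S\in\mathcal P)$.

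Join two lines if they meet a common block, and let $V_1,\dots,V_t$ be the resulting components of $V$. Put $W=V\times[m]$ and $W_r=V_r\times[m]$. Two elements of $W$ have the same \emph{type} if they lie in the same replica and are both rows or both columns. The true law of the labels on $W$ is $P_0$ conditioned on the event $\mathcal I$ that distinct lines of the same type have distinct labels. Since $|W|^2\leqslant4s^4\leqslant\sqrt n/2$, we have $P_0(\mathcal I)\geqslant1/2$.

Let $F_r$ be the product of the $\tilde g_S$ over the blocks in the $r$-th component. Define it to be zero if two lines of the same type in $W_r$ share a label. Then
\begin{equation}\label{eq:good}
|\kappa(g_S:S\in\mathcal P)|\leqslant2\Big|\E_0\Big[\one_{\mathcal I}\prod_rF_r\Big]\Big|,\qquad\text{and}\qquad \E_0F_r=0\ \text{ if }t\geqslant2 .
\end{equation}
Choosing a replica and an ordering for each block gives
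\begin{equation}\label{eq:family}
\prod_r|F_r|\leqslant s^{2s}\sum_{\mathcal T}\one\{\text{all tours of }\mathcal T\text{ are closed}\},
\end{equation}
where $\mathcal T$ runs over at most $s^{2s}$ families of tours on $W$, each of total length $s$. If $\mathcal T$ has $t'$ components, then
\begin{equation}\label{eq:rank}
|W|-t'\geqslant|V|-t,
\end{equation}
because a spanning forest on $V$ lifts, edge by edge, to a forest on $W$. For $t=1$, the result follows from \eqref{eq:good}--\eqref{eq:rank} and Lemma~\ref{lem:tours}.

\emph{Cancellation between components.} Let $t\geqslant2$. We have
\[
\one_{\mathcal I}=\sum_\pi\mathrm{sgn}(\pi)\,\one\{\text{the labels are constant on each cycle of }\pi\},
\]
where $\pi$ runs over the type-preserving permutations of $W$. Indeed, if a label is repeated within a type, the permutations counted form a group containing a transposition, and their signs cancel.

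Insert this identity in \eqref{eq:good}. The term of $\pi$ vanishes if a cycle contains two lines of one $W_r$, since then $F_r=0$. It also vanishes if $\pi$ fixes some $W_r$ pointwise, since then $F_r$ is centered and independent of the other factors. Every remaining $\pi$ links each $W_r$ to another one, and so merges the $t$ sets $W_r$ into at most $t/2$ clusters.

Let $|\pi|$ be $|W|$ minus the number of cycles of such a $\pi$, so that $|\pi|\geqslant t/2$. The labels are constant on cycles with probability $n^{-|\pi|}$. Given this event, they have law $P_0$ on the $|W|-|\pi|$ lines obtained by identifying each cycle to a point. The tours of $\mathcal T$ remain tours, since no two lines of one $W_r$ are identified. Each component of $\mathcal T$ lies within one $W_r$, so the identification reduces the number of components by at least $t/2$. By Lemma~\ref{lem:tours} and \eqref{eq:rank}, the probability for the pair $(\pi,\mathcal T)$ is at most
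\[
n^{-|\pi|}\,n^{(\gamma s-|W|+|\pi|+t'-t/2)/2}\leqslant n^{(\gamma s-|V|)/2}\,n^{-(|\pi|-t/2)/2}.
\]
A permutation with $|\pi|=d$ is a product of $d$ transpositions, so there are at most $|W|^{2d}$ of them. Finally,
\[
\sum_{d\geqslant t/2}|W|^{2d}n^{-(d-t/2)/2}\leqslant2|W|^t\leqslant2(2s)^{2s}.\qedhere
\]
\end{proof}

We now prove the theorem by adapting the argument of \citet{sw22}. Condition on all the magnitudes $|Y^*_e|$. They are IID and independent of $\bm X$. Put $\theta_e=\tanh(|Y_e^*|/\sigma^2)$, and let $S_e$ be the sign of $Y^*_e$, drawn uniformly if $Y^*_e=0$. Given $\bm X$, the $S_e$ are independent with means $\theta_eX_e$. We may thus generate $S_e$ as $X_e$ with probability $\theta_e$, and as an independent uniform sign $Z_e$ otherwise. Write $S^F=\prod_{e\in F}S_e$, and similarly for other arrays.

Fix an entry $e_0$, suppose that it is unobserved, and let $D=\lfloor n^{c_0\epsilon}\rfloor$. Its estimate $f$ is a linear combination of the $S^F$ with $|F|\leqslant D$ and $e_0\notin F$. Summing over sets $H$ of the same kind, define
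\[
\psi=\sum_H\kappa_{H\cup\{e_0\}}\prod_{e\in H}\frac{\theta_eZ_e}{1-\theta_e}.
\]
The expectation $\E[S^FZ^H]$ equals $(1-\theta)^H\theta^{F\setminus H}\E X^{F\setminus H}$ if $H\subseteq F$, and zero otherwise. The recursion between moments and cumulants gives
\[
\E[S^F\psi]=\theta^F\sum_{H\subseteq F}\kappa_{H\cup\{e_0\}}\E X^{F\setminus H}=\theta^F\E[X_{e_0}X^F]=\E[S^FX_{e_0}].
\]
Hence $\E(f-X_{e_0})^2=1-2\E[f\psi]+\E f^2\geqslant1-\E\psi^2$.

Now average over the magnitudes. We have $\E[\theta_e^2/(1-\theta_e)^2]=C_\sigma\tau$, where $C_\sigma=\E(e^{2|1+\sigma E_{11}|/\sigma^2}-1)^2/4$ is finite. The $Z^H$ are orthonormal and $\kappa_{\{e_0\}}=0$, so
\[
\E(f-X_{e_0})^2\geqslant1-\tau-\sum_{G\ni e_0,\ 2\leqslant|G|\leqslant D+1}\kappa_G^2\,(C_\sigma\tau)^{|G|-1}.
\]
At most $(2s)^{Cs}n^{r-2}$ sets $G\ni e_0$ have $s$ entries and $r$ lines. By Lemma~\ref{lem:cumulant}, the last sum is at most
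\[
n^{\gamma-1}\sum_{s=2}^{D+1}(2s)^{Cs}(C_\sigma n^{-\epsilon})^{s-1}\leqslant\sum_{s\geqslant2}\big\{(2D+2)^{2C}C_\sigma n^{-\epsilon}\big\}^{s-1},
\]
where we used $\gamma\leqslant1$. For a sufficiently small absolute constant $c_0$, this is $O(n^{-\epsilon/2})$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Assume \eqref{eq:normal}, so that $p^*q^*=n^{\gamma_0}$. We may decrease $\epsilon$ as needed. By \eqref{eq:copy}, we can then suppose that the entries of the copies have second moments bounded both by $n^{\gamma_0-\epsilon}$ and by
\[
\nu:=n^{\gamma-\epsilon}.
\]

Means, variances and $L^2$ norms of statistics are taken over the copies, given the factors and the labels. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-C})$ for every $C$. All bounds below hold with overwhelming probability, uniformly over their indices. We write $\xi\prec z$ if $|\xi|\leqslant n^cz$ for every $c>0$, and $\xi\approx\xi'$ if $\|\xi-\xi'\|_{L^2}\leqslant n^{-c}$ for some $c>0$.

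We use two standard facts. First, a sum of $m$ independent centered variables with bounded moments of every order is $\prec\sqrt m$, by the Marcinkiewicz--Zygmund and Markov inequalities. Second, a $d\times m$ random sign matrix has spectral norm at most $C(\sqrt d+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.4.5]{vershynin18}. In particular, $\|\bm X\|_S^2=O(pq^*)$.

\subsection{Technical lemmas}

Here a \emph{polynomial} has bounded degree, uses a bounded number of copies, and has coefficients of size $n^{O(1)}$ that are computable in polynomial time. Consider an array of $n^{O(1)}$ numbers in $\{0,\pm1\}$ determined by the factors and the labels. Call it \emph{readable} if, for every $C$, each entry is within $n^{-C}$ in $L^2$ of a polynomial in the copies.

It suffices to prove that $\bm X$ is readable. Indeed, a polynomial always has $L^2$ norm $n^{O(1)}$, so the exceptional event contributes negligibly to the MSE. Rounding gives exact recovery, by Markov's inequality and a union bound. Averaging over the auxiliary randomization gives an estimator of bounded degree in $\bm Y^*$ and does not increase the MSE.

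\begin{lem}[Amplification]\label{lem:amplify}
An array with entries in $\{0,\pm1\}$ is readable if each entry is $\approx$ a polynomial in copies and in entries of readable arrays.
\end{lem}

\begin{proof}
In each monomial, replace the $r$-th readable factor by an estimate with error $n^{-C}$, built from an $r$-th independent batch of copies. The total change is at most $n^{O(1)-C}$ in $L^2$. For large $C$, we obtain a polynomial in copies alone with error at most $n^{-c}$.

The multilinear polynomial
\[
\Psi(x_1,\dots,x_5)=\frac14\sum_{r<s<t}x_rx_sx_t-\frac32x_1x_2x_3x_4x_5
\]
has value $x$ and zero gradient at $(x,\dots,x)$ for each $x\in\{0,\pm1\}$. Applied to five independent estimates with error $\eta\leqslant1$, it has error $O(\eta^2)$. A bounded number of repetitions gives any power of $1/n$.
\end{proof}

Say that $\hat{\bm T}$ estimates $\bm T$ with \emph{noise level} $\eta$ if $\E\hat{\bm T}=\bm T$ and $\mathrm{Var}\langle\bm W,\hat{\bm T}\rangle\leqslant\eta\|\bm W\|_F^2$ for all $\bm W$. A copy estimates $\bm X$ with noise level $\nu$.

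\begin{lem}[Power iteration]\label{lem:power}
Let $\bm T$ be $m\times N$, with $m\leqslant N\wedge n$ and $\|\bm T\|_S\leqslant\lambda$. Suppose its rows have squared norm at most $\rho\lambda^2/m$, where $1\leqslant\rho\leqslant m$. Let $\hat{\bm T}_1,\hat{\bm T}_2,\dots$ be independent estimates of $\bm T$ with noise level $\eta$, and suppose
\[
\theta:=\eta\sqrt{mN}/\lambda^2\leqslant n^{-c}.
\]
For every sufficiently large even constant $h$, the $h$-fold product $\hat{\bm T}_1\hat{\bm T}_2^T\hat{\bm T}_3\cdots$ has mean $\bm T\bm T^T\bm T\cdots$, and its entries have variance $O(\theta\rho\lambda^{2h}/m^2)$. The same holds for odd $h$ if $m=N$ and the columns satisfy the same bound as the rows.
\end{lem}

\begin{proof}
Expand in the centered matrices $\hat{\bm T}_r-\bm T$. The $2^h$ terms are orthogonal. A term with $s\geqslant1$ centered factors has deterministic stretches $\bm W_0,\dots,\bm W_s$, where an empty stretch is an identity matrix. Apply the noise bound to one factor at a time. With $\bm e,\bm e'$ denoting coordinate vectors, the second moment of an entry is at most
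\[
\eta^s\|\bm e^T\bm W_0\|^2\prod_{r=1}^{s-1}\|\bm W_r\|_F^2\,\|\bm W_s\bm e'\|^2\leqslant\frac{\lambda^{2h}}{m^2}\Big(\frac\eta{\lambda^2}\Big)^s\prod_{r=0}^sd_r .
\]
Here $d_r=\rho$ for a nonempty stretch, and $d_r$ is the dimension, $m$ or $N$, for an empty one. If $N>m$, the value $N$ cannot occur at either end or twice in succession, so it occurs at most $s/2$ times. Hence $\prod d_r\leqslant\rho(mN)^{s/2}$ if $s<h$, and $\prod d_r\leqslant m(mN)^{h/2}$ if $s=h$. The variance is at most $\lambda^{2h}m^{-2}(2^h\rho\theta+m\theta^h)$, and $m\theta^{h-1}\leqslant1$ for large $h$.
\end{proof}

\begin{lem}[Squared correlations]\label{lem:square}
Let $\bm G$ be a $d\times m$ random sign matrix, where $d$ and $m$ are positive powers of $n$. Define $\bm K=\bm K(\bm G)$ by $K_{ll}=0$ and $K_{ll'}=(\bm G^T\bm G)_{ll'}^2/d-1$ for $l\neq l'$. Then the row sums of $\bm K$ are $\prec\sqrt m$, and $\|\bm K\|_S\leqslant mn^{-c}$.
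\end{lem}

\begin{proof}
For $l\neq l'$, we have $K_{ll'}=(2/d)\sum_{k<k'}G_{kl}G_{k'l}G_{kl'}G_{k'l'}$. Given column $l$ of $\bm G$, these variables are independent and centered, and have bounded moments by Khintchine's inequality. This proves the first claim.

Given columns $l\neq l'$, the products $K_{lr}K_{rl'}$ with $r\neq l,l'$ are independent with mean $2K_{ll'}/d$ and bounded moments. Hence $(\bm K^2)_{ll'}\prec m/d+\sqrt m$, while $(\bm K^2)_{ll}\prec m$. Bounding $\|\bm K^2\|_S$ by the largest absolute row sum gives $\|\bm K\|_S^2\prec m^2/d+m^{3/2}$.
\end{proof}

\subsection{Two direct cases}

\textbf{The case $a-b\geqslant1/2$.} Here $\gamma=a-b$. Apply Lemma~\ref{lem:power} to $\bm T=\bm X$, with $\lambda^2=Cpq^*$, $\rho=p^*q$ and $h=2r+1$. Then $\theta=O(n^{-\epsilon})$. The product of copies, divided by $(pq^*)^r$, has entrywise variance $O(\theta)$. Up to the order of rows and columns, its mean is
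\[
\{\bm A(\bm A^T\bm A/p)^r\}\otimes\{(\bm B\bm B^T/q^*)^r\bm B\}.
\]
The absolute row sums of $\bm A^T\bm A/p-\bm I$ are $\prec q/\sqrt p$, and those of $\bm B\bm B^T/q^*-\bm I$ are $\prec p^*/\sqrt{q^*}$. Both bounds are negative powers of $n$, since $b\leqslant a-1/2<a/2$ and $1-a\leqslant1/2-b<(1-b)/2$. The mean is therefore $\approx\bm X$ entrywise, and Lemma~\ref{lem:amplify} applies.

\textbf{The case $a=b=1/2$.} Here $\gamma=1/4$. For four distinct rows,
\[
\frac1n\sum_v\prod_{r=1}^4X_{u_rv}=\Big(\frac1q\sum_j\prod_{r=1}^4A_{i_{u_r}j}\Big)\Big(\frac1{q^*}\sum_l\prod_{r=1}^4B_{k_{u_r}l}\Big).
\]
This equals one if every value in each of the two label lists occurs an even number of times, that is, if the rows form a rectangle in some order. Otherwise it is $\prec n^{-1/4}$. Its estimate from four copies has variance at most $\nu^4/n=n^{-4\epsilon}$, so the indicator of rectangles is readable.

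Average $Y^1_{xv}Y^2_{yv}Y^3_{zv}$ over the $6(\sqrt n-1)^2$ ordered triples that complete $u$ to a rectangle of distinct rows. The mean is $X_{uv}$. The marginals of the uniform distribution on these triples are $O(n^{-1/2})$ for one row, and $O(1/n)$ for two or three. By \eqref{eq:var}, the variance is $O(\nu/\sqrt n+\nu^3/n)$. Hence $\bm X$ is readable.

\subsection{The remaining cases}

Now $a>1/2$, $a-b<1/2$ and $\gamma<1/2$. We show in turn that the following arrays are readable:
\begin{gather*}
F^{(1)}_{vv'}=\one\{j_v=j_{v'}\},\qquad F^{(2)}_{uu'}=\one\{k_u=k_{u'}\},\qquad F^{(3)}_{uvv'}=F^{(1)}_{vv'}X_{uv}X_{uv'},\\
F^{(4)}_{vw}=\one\{l_v=l_w\},\qquad F^{(5)}_{uu'v}=\one\{i_u=i_{u'}\}X_{uv}X_{u'v}.
\end{gather*}
Each step ends with an application of Lemma~\ref{lem:amplify}. A sum restricted by an earlier relation is a polynomial, because we can multiply its terms by the indicator of that relation.

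Let $\bm R=\bm X^T\bm X/n$ and $\hat{\bm R}=(\bm Y^1)^T\bm Y^2/n$. For $v\neq v'$, we have $R_{vv'}\prec(p^*)^{-1/2}$ within a group, and $R_{vv'}\prec p^{-1/2}$ across groups.

\medskip\noindent\textbf{Step 1 when $b\geqslant1/2$.} Here $\gamma=a/2$, so $\sqrt{p^*}\hat R_{vv'}$ has variance at most $p^*\nu^2/n=n^{-2\epsilon}$. Let $H_{vv'}$ be a product of $h$ independent versions of it, with $h$ even. Since $p^*/p$ is a negative power of $n$, a large constant $h$ makes $\|H_{vv'}\|_{L^2}\leqslant n^{-2}$ across groups. For distinct columns of a group, $H_{vv'}\approx(\sqrt{p^*}R_{vv'})^h\prec1$.

Let $H'$ be an independent version of $H$, and let $\mu=(h-1)!!$. We claim that, for $v\neq v'$,
\[
\frac1{q^*\mu^2}\sum_{w\neq v,v'}H_{vw}H'_{wv'}\approx F^{(1)}_{vv'} .
\]
Terms involving two groups are negligible, so suppose $v,v'$ lie in one group, and condition on columns $l_v,l_{v'}$ of $\bm B$. As $w$ ranges over the rest of the group, the pairs $\sqrt{p^*}(R_{vw},R_{wv'})$ are IID. They are normalized sums of signs, with correlation $R_{vv'}$ and higher cumulants $O(1/p^*)$. Comparison with a Gaussian pair shows that the product of their $h$-th powers has mean $\mu^2+O(|R_{vv'}|+1/p^*)$. Averaging over $w$ proves the claim.

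\medskip\noindent\textbf{Step 1 when $b<1/2$.} Here $\gamma=1/4+(a-b)/2$ is strictly larger than both $a-b$ and $a/2$. Take $\epsilon$ so small that the same is true of $\gamma-\epsilon$. Expanding in the two centered copies shows that $\hat{\bm R}$ has noise level at most
\[
\nu^2/n+2\nu\|\bm X\|_S^2/n^2\leqslant\eta_1:=C\nu^2/n,
\]
since $\nu\geqslant n^{a-b}$. Put
\[
\bm M=(p^*/q^*)(\bm R\circ\bm R-\bm I).
\]
Estimate it by $(p^*/q^*)\hat{\bm R}_1\circ\hat{\bm R}_2$ with the diagonal set to zero, where $\hat{\bm R}_1,\hat{\bm R}_2$ are independent versions of $\hat{\bm R}$. For $\bm W$ with zero diagonal, a second expansion gives
\[
\mathrm{Var}\langle\bm W,\hat{\bm R}_1\circ\hat{\bm R}_2\rangle\leqslant\Big(\eta_1^2+2\eta_1\max_{v\neq v'}R_{vv'}^2\Big)\|\bm W\|_F^2\leqslant3\eta_1^2\|\bm W\|_F^2 .
\]
The last inequality holds because $R_{vv'}^2\prec1/p^*$ and $\nu^2\geqslant pn^c$. The estimate of $\bm M$ thus has noise level $O(\nu^4n^{-2-2(a-b)})=O(n^{-1-4\epsilon})$.

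To analyze $\bm M$, order the columns by label. Let $\bm U$ be the entrywise square of $\bm A^T\bm A/p$. Then
\[
\bm M=\bm U\otimes\frac{\bm J+\bm K(\bm B)+(p^*-1)\bm I}{q^*}-\frac{p^*}{q^*}\bm I .
\]
The matrix $\bm U-\bm I$ is nonnegative, with row sums $\prec q/p=p^*/q^*$, a negative power of $n$. Let $\bm\Pi$ be the projection $\bm I\otimes\bm J/q^*$. Lemma~\ref{lem:square} shows that $\|\bm M-\bm\Pi\|_S\leqslant n^{-c}$. It also shows that row $v$ of the nonnegative matrix $\bm M$ has sum $\approx1$ over the group of $v$, and sum $\approx0$ outside it. Hence $q^*(\bm M\bm\Pi\bm M)_{vv'}\approx F^{(1)}_{vv'}$.

The entries of $\bm M$ are $\prec1/q^*$, so its rows have squared norm $\prec1/q^*$. For every constant $h\geqslant3$, the identity
\[
\bm M^h=\bm M\bm\Pi\bm M+\bm M(\bm M^{h-2}-\bm\Pi)\bm M
\]
now gives $q^*(\bm M^h)_{vv'}\approx F^{(1)}_{vv'}$. Apply Lemma~\ref{lem:power} with $m=N=n$, $\lambda=2$ and $\rho=q^2$. It estimates $q^*\bm M^h$ with entrywise variance $O(\theta)=O(n^{-4\epsilon})$.

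\medskip\noindent\textbf{Step 2.} Let $g=q^*\wedge\nu$. Mark each ordered pair of distinct columns independently with probability $g/q^*$, and include the marks in the conditioning. Let $N$ count the marked pairs lying within a group. Its mean is $\bar N=n(q^*-1)g/q^*$. By Bernstein's inequality, $N/\bar N\approx1$, and each column occurs at most $2g$ times in either coordinate of these pairs.

Let $\bm T$ be the $n\times N$ matrix whose columns are indexed by these pairs, with
\[
T_{u,(v,v')}=X_{uv}X_{uv'}=B_{k_ul_v}B_{k_ul_{v'}} .
\]
Estimate it by $Y^1_{uv}Y^2_{uv'}$. The term with two centered factors has uncorrelated entries. Each term with one centered factor has noise level at most $2g\nu$, by the Cauchy--Schwarz inequality. The total noise level is at most $\nu^2+4g\nu\leqslant5\nu^2$.

Write $(\bm T\bm T^T)_{uu'}=\bar N\,\Gamma_{k_uk_{u'}}$, where $\bm\Gamma$ is $p^*\times p^*$. The mean of $\bm\Gamma$ over the marks is $\bm I+\bm K(\bm B^T)/(q^*-1)$. By Bernstein's inequality, its entries deviate from their means by $\prec(ng)^{-1/2}$. Since $p^*\leqslant q^*\wedge\sqrt n$, Lemma~\ref{lem:square} gives $\|\bm\Gamma-\bm I\|_S\leqslant n^{-c}$. For $h=2r$, it follows that
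\begin{equation}\label{eq:step2}
\frac{[(\bm T\bm T^T)^r]_{uu'}}{\bar N^rp^{r-1}}=(\bm\Gamma^r)_{k_uk_{u'}}\approx F^{(2)}_{uu'} .
\end{equation}

Apply Lemma~\ref{lem:power} with $\lambda^2=2\bar Np$ and $\rho=p^*$. Then $\theta=O(\nu^2/(p\sqrt g))$, which is at most $n^{-c}$ provided that
\[
2\gamma\leqslant a+(1-b)/2\qquad\text{and}\qquad3\gamma\leqslant2a .
\]
Both inequalities are immediate if $\gamma=a/2$. If $\gamma=1/4+(a-b)/2$, the first reduces to $b\geqslant0$, and the second follows from $2a\geqslant1+(a-b)$ and $a-b\leqslant1/2$. The resulting estimate of \eqref{eq:step2} has variance $O(\theta p^*p^2/n^2)=O(\theta)$.

\medskip\noindent\textbf{Step 3.} Fix $u$ and $v$. The rows $u'$ with $k_{u'}=k_u$ and the columns in the group of $v$ form a $p\times q^*$ sign matrix of rank one. Apply Lemma~\ref{lem:power} to its transpose $\bm T$, with $m=q^*$, $N=p$, $\lambda^2=pq^*$ and $\rho=1$. Since $pq^*\geqslant n$, we have $\theta\leqslant\nu/\sqrt n\leqslant n^{-\epsilon}$. For $v'$ in the group,
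\[
q^*\lambda^{-h}[(\bm T\bm T^T)^{h/2}]_{vv'}=X_{uv}X_{uv'},
\]
and the estimate of this quantity has variance $O(\theta)$. Thus $F^{(3)}$ is readable.

\medskip\noindent\textbf{Step 4.} Let $v\neq v'$ lie in a common group, and likewise $w\neq w'$. Then
\[
\frac1n\sum_uF^{(3)}_{uvv'}F^{(3)}_{uww'}=\frac1{p^*}\sum_kB_{kl_v}B_{kl_{v'}}B_{kl_w}B_{kl_{w'}}\approx\one\big\{\{l_v,l_{v'}\}=\{l_w,l_{w'}\}\big\}.
\]
The last indicator, extended by zero to other quadruples, is therefore readable. Its sum over $v'$ and $w'$ equals $q^*-1$ if $l_v=l_w$, and equals one otherwise. Dividing by $q^*$ shows that $F^{(4)}$ is readable.

\medskip\noindent\textbf{Step 5.} From a copy $\bm Y$, form the group averages
\[
\tilde Y_{uv}=\frac1{q^*}\sum_{v'}F^{(3)}_{uvv'}Y_{uv'} .
\]
They have mean $X_{uv}$ and variance at most $\nu/q^*$, and they are independent across rows and across groups. The statistic
\[
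\frac1q\sum_wF^{(4)}_{vw}\tilde Y^1_{uw}\tilde Y^2_{u'w}
\]
has one term from each group. Its mean is $B_{k_ul_v}B_{k_{u'}l_v}(\bm A\bm A^T)_{i_ui_{u'}}/q\approx F^{(5)}_{uu'v}$. Its variance is at most $(1+\nu/q^*)^2/q\leqslant2/q+2\nu^2/n$. Hence $F^{(5)}$ is readable.

Finally, $(p^*)^{-1}\sum_{u'}F^{(5)}_{uu'v}\tilde Y_{u'v}$ is an average of $p^*q^*$ independent terms, each with mean $X_{uv}$. Its variance is at most $n^{\gamma_0-\epsilon}/(p^*q^*)=n^{-\epsilon}$. By Lemma~\ref{lem:amplify}, $\bm X$ is readable. \qed

\end{document}
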